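# The Sample Complexity of Spectral Representation Learning Beyond the Hilbert–Schmidt Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral representation learning fits a pair of encoders to a *contextual kernel* in the Hilbert–Schmidt norm. Varıcı et al. (2025) ask which other norms give tractable objectives. We answer the statistical form of this question for every unitarily invariant norm. On a domain of size $n$, selecting the best model in a given class takes $\Theta(n^{1-1/(p-1)})$ positive pairs for the Schatten $p$-norm with $p$ even, and at least $n^{1-o(1)}$ pairs for every other norm. Thus only the Hilbert–Schmidt norm has a cost independent of the domain, and this remains true when contexts can be resampled. For the operator norm, we determine the sample complexity of every approximation factor. The best factor is $5/3$ with constantly many pairs, $\sqrt2$ with $n^{1/2}$ pairs, and an explicit trigonometric constant with $n^{1-1/k}$ pairs. Finally, for learners that may leave the class, Rayleigh–Ritz compression has the optimal operator-norm factor below $n^{2/3}$ pairs.

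## 1 Introduction

Several representation learning objectives approximate a kernel that describes how inputs co-occur with their contexts (HaoChen et al., 2021; Ryu et al., 2024). Varıcı et al. (2025) build a framework for extracting the ordered eigenfunctions of this kernel, and require that an algorithm use only samples from the joint distribution. Their low-rank approximation (LoRA) objective meets this requirement because it uses the Hilbert–Schmidt norm.

However, the truncated decomposition is optimal in every unitarily invariant norm (Mirsky, 1960). Varıcı et al. name the operator norm as a second tractable choice, and leave other norms as an open direction in their Remark 1 and conclusion. The choice matters whenever the encoders cannot represent the eigenfunctions exactly, since different norms then prefer different encoders.

We determine how far this direction can go under sample access. Our starting point is that about $n^{1-1/k}$ pairs reveal what $k$ applications of the kernel do to known features, while the effect of longer products can stay hidden. We turn this observation into two building blocks, an estimator and a family of indistinguishable kernels.

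We then use these blocks to classify all unitarily invariant norms and to find the exact tradeoff between samples and accuracy for the operator norm. The lower bounds hold for every algorithm, so they cover all losses, batch sizes and stop-gradient rules. They need only two candidate models and a kernel of constant rank with values in $[1/2,3/2]$. Related work is discussed in Appendix A.

## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, and $|\phi\rangle\langle\psi|$ for the map $h\mapsto\langle\psi,h\rangle\phi$. A *gauge* $g$ is a norm on finitely supported real sequences that is invariant under permutations and sign changes, with $g(1)=1$. Every gauge is monotone in the absolute values of the entries. The unitarily invariant norm $\|A\|_g$ is $g$ applied to the singular values of $A$. The gauge $\ell_p$ gives the Schatten norm $\|A\|_p$, which is the Hilbert–Schmidt norm for $p=2$ and the operator norm for $p=\infty$.

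### 2.1 Low-rank Approximation of the Contextual Kernel

Let $P^+$ be a distribution of *positive pairs* $(x,a)\in\mathcal X\times\mathcal A$. Its contextual kernel and operator are
$$K(x,a)=\frac{P^+(x,a)}{P_X(x)P_A(a)},\qquad (Th)(x)=\mathbb E[h(a)\mid x].$$
A pair of $d$-dimensional encoders defines a *model* $A=\sum_{i\le d}|\phi_i\rangle\langle\psi_i|$. Its LoRA loss is $\|T-A\|_2^2-\|T\|_2^2$. In contrast, $\|T-A\|$ is its worst error in predicting $\mathbb E[h(a)\mid x]$ over all unit-norm targets $h$.

**Example 1.** Let $T=|1\rangle\langle1|$, and take orthonormal centered features on each side. Set $A_1=T+|\phi_1\rangle\langle\psi_1|$ and $A_2=T+t\sum_{i<d}|\phi_i\rangle\langle\psi_i|$, with $t$ slightly above $(d-1)^{-1/2}$. LoRA prefers $A_1$, whose operator-norm error is almost $\sqrt{d-1}$ times that of $A_2$.

### 2.2 Learning from Sample Access

An *instance of size $n$* has $|\mathcal X|,|\mathcal A|\le n$, an unknown $P^+$ with uniform marginals, and a known class $\{A_1,\dots,A_J\}$. Each model has $d$-dimensional encoders whose coordinates are bounded by $R$. A learner receives independent pairs from $P^+$ and returns a member $\hat A$ of the class.

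> **Objective.** On every instance, with probability at least $2/3$, achieve
> $$\|T-\hat A\|_g\le c\cdot\mathrm{OPT}+\varepsilon,\qquad \mathrm{OPT}=\min_j\|T-A_j\|_g .$$

**Definition 1 (Sample Complexity).** Factor $c$ is *attainable with $O(m(n))$ pairs* if that many pairs suffice for all fixed $d,R,J$ and $\varepsilon>0$. It *requires $\Omega(m(n))$ pairs* if that many are necessary for some fixed $d,R,J$ and $\varepsilon>0$.

Hidden constants may depend on all parameters except $n$. Where we display $\log J$, they do not depend on $J$.

## 3 What Positive Pairs Reveal

This section presents the two building blocks behind our results.

### 3.1 Path Statistics

A *path statistic of length $l$* is a number $\langle f,Wh\rangle$. Here $f$ and $h$ are known functions bounded by $R$, and $W$ is an alternating product of $l$ factors $T$ and $T^*$.

**Lemma 1.** (Proof in Appendix B.1) *A path statistic of length at most $k$ can be estimated to any fixed accuracy, with failure probability $\delta\le1/2$, from $O(n^{1-1/k}\log(1/\delta))$ pairs.*

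### 3.2 Hidden Features

Fix an integer $D$ and a set $V\subseteq[D]$ of *visible* indices, and call the other indices *hidden*. Let $\mathcal X=\mathcal A=[N]\times\{\pm1\}^D$ with $N=\lfloor n/2^D\rfloor$. Draw arrays $\xi,\zeta\in\{\pm1\}^{N\times D}$ whose visible columns equal $1$ and whose other entries are independent uniform signs. Define
$$f_i(u,z)=\xi_{ui}z_i,\qquad h_j(v,w)=\zeta_{vj}w_j,\qquad A[M]=|1\rangle\langle1|+\eta\sum_{i,j}M_{ij}|f_i\rangle\langle h_j| .$$
Both families of features are orthonormal and centered. Hence
$$\|A[M]-A[S]\|_g=\eta\|M-S\|_g.\tag{1}$$

Given two matrices $M_+$ and $M_-$, choose $\eta>0$ with $\eta\sum_{i,j}|(M_\pm)_{ij}|\le1/2$. For each sign $\sigma$, the operator $T=A[M_\sigma]$ then comes from a distribution with uniform marginals and $1/2\le K\le3/2$. Let $Q_\sigma$ be the law of $m$ pairs from this distribution, averaged over $\xi$ and $\zeta$.

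The class will be $\{A[S_+],A[S_-]\}$, where $S_\pm$ are supported on $V\times V$. These two models do not depend on $\xi$ or $\zeta$.

**Definition 2 (Matched Matrices).** Symmetric matrices $M_\pm$ are *$k$-matched* if the weight $\prod_{s=1}^lM_{i_{s-1}i_s}$ is the same for both, for every walk $i_0,\dots,i_l$ with $i_0,i_l\in V$ and $l\le k$.

**Lemma 2.** (Proof in Appendix B.2) *If $M_\pm$ are $k$-matched and $m\le\frac14N^{1-1/(k+1)}$, then $\mathrm{TV}(Q_+,Q_-)\le1/4$. If they are $k$-matched for all $k$, the same bound holds for $m\le N/4$.*

**Corollary 1.** *Suppose $\|M_\sigma-S_{-\sigma}\|_g>c\|M_\sigma-S_\sigma\|_g$ for both signs $\sigma$. If $M_\pm$ are $k$-matched, then factor $c$ requires $\Omega(n^{1-1/(k+1)})$ pairs. If they are $k$-matched for all $k$, it requires $\Omega(n)$ pairs.*

*Proof.* By (1), for a small $\varepsilon$ independent of $n$, the only acceptable output is $A[S_\sigma]$. A learner therefore identifies $\sigma$ with probability at least $2/3$ under each $Q_\sigma$. This forces $\mathrm{TV}(Q_+,Q_-)\ge1/3$. ∎

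**Remark 1.** We can replace $[N]$ by $N$ equal subintervals of $[0,1]$. The two models are then the same for every $N$. On this continuous domain, each lower bound below that grows with $n$ rules out every finite sample size.

## 4 Unitarily Invariant Objectives

### 4.1 Classification of Norms

We begin with factor $1$, which asks the learner to compete with the best model in the class.

**Theorem 1.** (Proof in Appendix C) *Let $g$ be a gauge.*

1. *If $g=\ell_p$ for an even integer $p$, then factor $1$ is attainable with $O(n^{1-1/(p-1)}\log J)$ pairs. For $p\ge4$, some factor $c>1$ requires $\Omega(n^{1-1/(p-1)})$ pairs.*
2. *If $g=\ell_p$ for any other $p\in[1,\infty]$, then for every $k$, some factor $c>1$ requires $\Omega(n^{1-1/(k+1)})$ pairs.*
3. *If $g$ is not an $\ell_p$ norm, then some factor $c>1$ requires $\Omega(n)$ pairs.*

*Proof Sketch.* For the Schatten norms, we make the residual $M_\sigma-S_\tau$ a signed cycle. The model supplies one edge, and the kernel supplies a long hidden path. The spectrum depends on the product of all signs, which the learner cannot detect. For the other norms, a completely hidden block can reverse the ranking of two models.

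Thus, exact minimization with a sample exponent below one is possible precisely for the even Schatten norms. The exponent is zero only for LoRA.

### 4.2 The Operator Norm

Since exact minimization is expensive, we next ask what can be achieved approximately. For $k\ge1$, let $\theta_k=\pi/(k+2)$ and
$$C_k=\begin{cases}\dfrac{3-\cos\theta_k}{1+\cos\theta_k},&k\text{ odd},\\[3mm]\dfrac1{\cos\theta_k},&k\text{ even}.\end{cases}$$

**Theorem 2.** (Proof in Appendix D) *For the operator norm and every $k\ge1$:*

1. *Factor $C_k$ is attainable with $O(n^{1-1/k}\log J)$ pairs.*
2. *Every factor $c<C_k$ requires $\Omega(n^{1-1/(k+1)})$ pairs, even for $d=J=2$.*

*In particular, every factor $c\in[C_{k+1},C_k)$ has sample complexity $\Theta(n^{1-1/(k+1)})$.*

| Order of sample size | $1$ | $n^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{1-1/k}$ |
|---|---|---|---|---|---|
| Best factor | $5/3$ | $\sqrt2$ | $3-4/\sqrt5$ | $2/\sqrt3$ | $1+\frac{\pi^2}{2k^2}+O(k^{-3})$ |

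*Proof Sketch.* A Schur complement expresses the error of a model through a resolvent of the part of $T$ outside the span of the known features. We replace this resolvent by a polynomial that Lemma 1 can estimate. A Chebyshev construction makes the resulting loss equal to the gap between the two signed cycles.

**Connection to ordered representations.** In the hard instance, each model consists of the constant feature and one more feature. The two additional features are orthogonal and have equal weight. The lower bound therefore already applies to deciding which of two given features should come first.

### 4.3 Optimality of Rayleigh–Ritz Compression

The Rayleigh–Ritz method compresses $T$ to the span of known features, so its output can lie outside the class. Call a learner *unrestricted* if it may return any operator, of any rank.

**Theorem 3.** (Proof in Appendix E.1) *For the operator norm and unrestricted learners:*

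1. *Factor $2/\sqrt3$ is attainable with $O(1)$ pairs. It suffices to estimate the compression of $T$ to the span of all encoder coordinates, after discarding nearly dependent directions.*
2. *For every integer $\ell\ge2$, each factor $c<1/\cos\frac{\pi}{4\ell-2}$ requires $\Omega(n^{1-1/(2\ell-1)})$ pairs.*

Taking $\ell=2$ shows that no method improves on the Rayleigh–Ritz factor with $o(n^{2/3})$ pairs. Large $\ell$ shows that factor $1$ still needs a nearly linear sample.

### 4.4 Resampled Contexts

Data augmentation provides more than independent pairs. Under *conditional access*, the learner repeatedly chooses any $x$, possibly adaptively, and draws $a\sim P^+(\cdot\mid x)$. It again returns a member of the class.

**Theorem 4.** (Proof in Appendix E.2) *Under conditional access:*

1. *For every gauge $g\ne\ell_2$, some factor $c>1$ requires $\Omega(\sqrt n)$ draws.*
2. *For the operator norm, factor $\sqrt2$ is attainable with $O(\log J)$ draws, using two contexts per input. Every smaller factor requires $\Omega(\sqrt n)$ draws.*

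A second context thus improves the domain-independent factor from $5/3$ to $\sqrt2$. Further contexts and adaptivity do not improve it.

## 5 Conclusion and Future Work

We have shown that sample access singles out the Hilbert–Schmidt norm among all unitarily invariant norms. We have also determined how the cost of each operator-norm factor grows with the domain. These limits concern misspecified classes: when the class contains the truncated decomposition, the population LoRA minimizer is optimal in every norm.

Two directions remain open. First, our upper bounds use known uniform marginals and search a finite class, and it would be useful to turn them into trainable losses. Second, our hard instances are general contextual kernels. Positive semidefinite kernels with a single encoder may admit smaller factors than $C_k$.

# Appendix

## A Additional Discussion on Related Work

**Objectives for contextual kernels.** HaoChen et al. (2021), Ryu et al. (2024) and Varıcı et al. (2025) use the fact that the Hilbert–Schmidt error is a sample expectation up to a constant. This is the case $p=2$ of Theorem 1. Ray et al. (2026) extend the framework to pointwise divergences, and Dai et al. (2026) examine which objectives have unbiased mini-batch gradients. Kostic et al. (2023) obtain operator-norm rates for conditional expectation operators under kernel regularity assumptions. We know of no earlier result on selection from an arbitrary class in general unitarily invariant norms.

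**Hypothesis selection.** In total variation, the minimum-distance method of Yatracos (1985) gives factor $3$. Bousquet et al. (2019) show that $3$ is optimal within the class and that $2$ is optimal for unrestricted outputs. Our formulation and pairwise tests follow this work. The usual triangle-inequality argument also gives $3$ in our operator-norm problem, where the true domain-independent constants are $5/3$ and $2/\sqrt3$.

**Sublinear spectral estimation.** The closest technical precedent is Kong and Valiant (2018). They estimate unexplained variance in regression from polynomial moments with $n^{1-1/k}$ samples in dimension $n$, and prove lower bounds on the same scale. Lemma 1 adapts their idea to positive pairs.

The special role of even Schatten norms is known for estimating a norm in a stream (Li and Woodruff, 2016) and from a noisy matrix (Thépaut and Verzelen, 2021). Hiding a parity along a long chain goes back to Verbin and Yu (2011), and Bakshi et al. (2020) use the spectra of cycles for query lower bounds.

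Hardness of estimating a norm does not imply hardness of minimizing it. For example, LoRA never estimates $\|T\|_2$. Our contributions are the lower bounds for minimization, the classification of all gauges, and the exact factors.

**Matrix analysis.** Appendix C.3 uses the characterization of $\ell_p$ due to Bohnenblust (1940), whose short proof we include. The use of block norm completions for Rayleigh–Ritz error bounds is due to Davis et al. (1982). The constant $2/\sqrt3$ in Theorem 3(1) is the known norm of $2\times2$ triangular truncation (Angelos et al., 1992). The new part of that theorem is its statistical optimality.

## B Proofs for the Building Blocks

### B.1 Proof of Lemma 1

From a batch of $m$ pairs, define $\hat Th=\frac{|\mathcal X|}m\sum_th(a_t)\mathbf 1_{x_t}$. Uniformity of the marginals gives $\mathbb E\hat T=T$ and
$$\mathbb E\|\hat Th\|^2\le\|Th\|^2+\tfrac nm\|h\|^2\le(1+\tfrac nm)\|h\|^2 .$$
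Moreover, $\langle f,\hat Th\rangle=\frac1m\sum_tf(x_t)h(a_t)$ has variance at most $\sup|f|^2\,\|h\|^2/m$. The analogous estimator of $T^*$ has the same properties.

Write $W=W_l\cdots W_1$, and estimate each factor from its own batch. Set $h_0=h$, $h_s=\hat W_sh_{s-1}$ and $f_s=(W_l\cdots W_{s+1})^*f$. Conditional expectations preserve pointwise bounds, so $|f_s|\le R$.

The sequence $\langle f_s,h_s\rangle$ is a martingale that starts at $\langle f,Wh\rangle$ and ends at the observable value $\langle f,h_l\rangle$. Its increments are $\langle f_s,(\hat W_s-W_s)h_{s-1}\rangle$. Therefore
$$\operatorname{Var}\langle f,h_l\rangle\le\frac{R^4}m\sum_{s=1}^l\Big(1+\frac nm\Big)^{s-1}.$$
For $m\ge Cn^{1-1/k}$ with $C\ge1$, this is at most $k2^{k-1}R^4/C$. Chebyshev's inequality and the median of $O(\log(1/\delta))$ repetitions finish the proof. ∎

### B.2 Proof of Lemma 2

Write the $t$-th pair as $((u_t,z_t),(v_t,w_t))$. Let $G$ be the bipartite multigraph with edges $(u_t,v_t)$. Under both laws, these edges are independent and uniform on $[N]^2$. The density of $Q_\sigma$ with respect to the uniform law is
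$$\mathbb E_{\xi,\zeta}\prod_{t=1}^m\Big(1+\eta\sum_{i,j}(M_\sigma)_{ij}\,\xi_{u_ti}\,\zeta_{v_tj}\,z_{ti}w_{tj}\Big).$$

Suppose $G$ is a forest with no path of $k+1$ edges. A term in the expanded product chooses a set of edges and labels both ends of each chosen edge by indices. The term has zero expectation unless every hidden label occurs an even number of times at every vertex.

In a surviving term, pair up equal hidden labels at each vertex. Following these pairings partitions the chosen edges into trails. Since $G$ is a forest, each trail is a path whose two end labels are visible. Each such path has at most $k$ edges.

Because $M_\sigma$ is symmetric, the product of its entries in this term is a product of walk weights from Definition 2. The term therefore does not depend on $\sigma$, and the two densities agree on all such samples.

It remains to bound the probability of the other graphs. The expected number of cycles with $2l$ edges, including double edges, is at most $(m/N)^{2l}$. The expected number of paths with $k+1$ edges is at most $2m^{k+1}/N^k$. Hence
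$$\mathrm{TV}(Q_+,Q_-)\le\sum_{l\ge1}(m/N)^{2l}+\frac{2m^{k+1}}{N^k}\le\frac1{15}+\frac18<\frac14 .$$
If the matrices are matched for all $k$, only cycles need to be excluded, and $m\le N/4$ suffices. ∎

## C Proof of Theorem 1

### C.1 Upper Bound for Even $p$

Expand $\|T-A\|_p^p=\operatorname{tr}\big[((T-A)^*(T-A))^{p/2}\big]$. Every term except $\|T\|_p^p$ contains $A$ or $A^*$. Substituting $A=\sum_i|\phi_i\rangle\langle\psi_i|$ cuts each such term into products of path statistics of length at most $p-1$.

Thus $\|T-A\|_p^p-\|T\|_p^p$ is a fixed polynomial in statistics bounded by $R^2$. By Lemma 1 and a union bound, we can estimate it within $\varepsilon^p/2$ for all $J$ models. The model with the smallest estimate satisfies $\|T-\hat A\|_p^p\le\mathrm{OPT}^p+\varepsilon^p\le(\mathrm{OPT}+\varepsilon)^p$.

### C.2 Lower Bounds from Signed Cycles

Let $D=k+2$ and $V=\{1,D\}$. Let $E_\sigma$ be the adjacency matrix of the path $1,2,\dots,D$, with the edge $\{1,2\}$ given weight $\sigma$. For $b\in\mathbb R$, define
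$$M_\sigma=E_\sigma+bI+e_1e_1^\top+e_De_D^\top,\qquad S_\tau=(e_1+\tau e_D)(e_1+\tau e_D)^\top .$$
A walk of nonzero weight and length at most $k$ cannot join $1$ to $D$. A closed walk crosses $\{1,2\}$ an even number of times. Hence $M_\pm$ are $k$-matched.

The matrix $M_\sigma-S_\tau-bI$ is the adjacency matrix of a $D$-cycle whose edge signs have product $-\sigma\tau$. After conjugation by a diagonal sign matrix, its eigenvectors are periodic or antiperiodic exponentials. For $j=0,\dots,D-1$, we obtain
$$\operatorname{spec}(M_\sigma-S_\sigma)=\Big\{b+2\cos\tfrac{(2j+1)\pi}D\Big\},\qquad\operatorname{spec}(M_\sigma-S_{-\sigma})=\Big\{b+2\cos\tfrac{2j\pi}D\Big\}.\tag{2}$$

Let $\Delta(b)=\|M_\sigma-S_{-\sigma}\|_p^p-\|M_\sigma-S_\sigma\|_p^p$, which does not depend on $\sigma$. If $\Delta(b)\ne0$, Corollary 1 applies for some $c>1$, after exchanging $S_+$ and $S_-$ if necessary.

- For even $p\ge4$, take $D=p$ and $b=0$. Expanding $(e^{i\theta}+e^{-i\theta})^p$ and summing over (2) gives $\Delta(0)=4p$. Here $k+1=p-1$, which proves part 1.
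- For finite $p$ that is not an even integer, take any $k$. Near $b=-2$, the function $\Delta(b)$ equals $|b+2|^p$ plus a $C^\infty$ function. It is therefore not $C^\infty$, so it is not identically zero.

This proves part 2 for finite $p$. The case $p=\infty$ is proved in Appendix D.1.

### C.3 All Other Gauges

Write $(s,r)$ for the concatenation of two sequences. Suppose there are $s,s',r$ with
$$g(s)<g(s')\quad\text{and}\quad g(s,r)>g(s',r).\tag{3}$$
Pad $s$ and $s'$ to equal length, and let their coordinates be the visible ones. Take
$$M_+=0,\quad M_-=0\oplus\operatorname{diag}(r),\quad S_+=\operatorname{diag}(s)\oplus0,\quad S_-=\operatorname{diag}(s')\oplus0 .$$
All visible rows of $M_\pm$ vanish, so the matrices are matched for every $k$. Corollary 1 gives the $\Omega(n)$ bound.

It remains to show that $g$ is an $\ell_p$ norm if (3) never occurs. Suppose $g(s)=g(s')>0$. Comparing $s$ with $(1+t)s'$ and letting $t\downarrow0$ gives $g(s,r)\le g(s',r)$, and symmetry gives equality. Hence any block $s$ can be replaced by the single entry $g(s)$ without changing the norm.

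Let $c_m$ be the norm of a sequence of $m$ ones. Then $c_{mm'}=c_mc_{m'}$, the sequence $(c_m)$ is nondecreasing, and $1\le c_m\le m$. Placing the powers of $m$ between consecutive powers of $2$ shows that $c_m=m^\nu$ for some $\nu\in[0,1]$.

If $\nu=0$, monotonicity gives $g=\ell_\infty$. Otherwise, block replacement gives $g(m_1^\nu,\dots,m_l^\nu)=(m_1+\dots+m_l)^\nu$ for all positive integers $m_i$. Homogeneity and continuity then give $g=\ell_{1/\nu}$. ∎

## D Proof of Theorem 2

Throughout, write $\theta=\theta_k$ and $\lambda=C_k$, and note that $1<\lambda\le5/3$.

### D.1 Lower Bound

Use the construction of Appendix C.2, whose models have $d=2$.

For even $k$, take $b=0$. The two spectra in (2) have largest absolute values $2\cos\theta$ and $2$.

For odd $k$, take $b=1-\cos\theta$. The first spectrum has extreme values $\pm(1+\cos\theta)$, and the second has largest absolute value $3-\cos\theta$.

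In both cases the ratio is $C_k$, so Corollary 1 proves part 2.

### D.2 A Polynomial Substitute for the Resolvent

**Lemma 3.** *There are $\alpha,\beta\ge0$ with $\alpha+\beta=\lambda-1$, and a polynomial $q$ of degree at most $k-2$ (zero if $k=1$), such that for $|t|<1$,*
$$\frac1{\lambda-t}-\frac\alpha{1-t^2}\le q(t)\le\frac1{1-t}+\frac\beta{1-t^2}.$$

*Proof.* Let $\mathsf T_{k+1}$ be the Chebyshev polynomial of degree $k+1$. Define
$$\chi(t)=\mathsf T_{k+1}(t/\lambda)\ \text{ for even }k,\qquad\chi(t)=\mathsf T_{k+1}\Big(\frac{2t+1-\lambda}{\lambda+1}\Big)\ \text{ for odd }k.$$
In both cases, $|\chi|\le1$ on $[-1,1]$ and $\chi(\lambda)=1$. At $t=1$, the argument of $\mathsf T_{k+1}$ equals $\cos\theta$, so $\chi(1)=\cos((k+1)\theta)=-\cos\theta$.

For even $k$, we have $\chi(-1)=\cos\theta=1/\lambda$. For odd $k$, we have $\chi(-1)=1$ and $\cos\theta=(3-\lambda)/(\lambda+1)$. Either way,
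$$(\lambda-1)\chi(-1)-(\lambda+1)\chi(1)=2.\tag{4}$$

Now put
$$r(t)=\frac{(\lambda^2-1)(1-\chi(t))}{2(\lambda-t)} .$$
This is a polynomial of degree $k$, and $0\le r(t)\le(\lambda^2-1)/(\lambda-t)$ on $[-1,1]$. Equation (4) gives $r(1)-r(-1)=2$.

Set $\beta=r(-1)\in[0,\lambda-1]$ and $\alpha=\lambda-1-\beta$. The polynomial $1+t+\beta-r(t)$ vanishes at $\pm1$, so it equals $(1-t^2)q(t)$ for some $q$ of the required degree. The upper bound on $q$ follows from $r\ge0$. The lower bound follows from
$$(1-t^2)q(t)+\alpha=\lambda+t-r(t)\ge\lambda+t-\frac{\lambda^2-1}{\lambda-t}=\frac{1-t^2}{\lambda-t}.\qquad∎$$

### D.3 A Test for Small Error

Let $\mathbf T$ be a self-adjoint operator, and write
$$\mathbf T=\begin{pmatrix}B&Y^*\\Y&Z\end{pmatrix}\quad\text{on }\ \mathcal U\oplus\mathcal U^\perp .$$
Operators on $\mathcal U$ are extended by zero. For a self-adjoint $S$ on $\mathcal U$ and $\rho>0$, define
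$$H_\rho(S)=B-S+\rho^{-1}Y^*q(Z/\rho)Y-(1+\beta)\rho I .$$

**Lemma 4.** *Suppose $\|\mathbf T-S\|<\rho$. Then $H_\rho(S)\preceq0$. Moreover, for $s\ge0$, every self-adjoint $S'$ on $\mathcal U$ with $H_\rho(S')\preceq sI$ satisfies $\mathbf T-S'\preceq(\lambda\rho+s)I$.*

*Proof.* Rescale so that $\rho=1$. Then $\|Z\|<1$. Taking Schur complements in $I\mp(\mathbf T-S)\succ0$ gives
$$\pm(B-S)+Y^*(I\mp Z)^{-1}Y\preceq I.\tag{5}$$
Averaging these two inequalities yields
$$Y^*(I-Z^2)^{-1}Y\preceq I.\tag{6}$$
The upper bound in Lemma 3, together with (5) and (6), gives $B-S+Y^*q(Z)Y\preceq(1+\beta)I$. This is the first claim.

The lower bound in Lemma 3, together with (6), gives
$$B-S'+Y^*(\lambda I-Z)^{-1}Y\preceq H_1(S')+(1+\beta+\alpha)I\preceq(\lambda+s)I .$$
Since $((\lambda+s)I-Z)^{-1}\preceq(\lambda I-Z)^{-1}$, the Schur complement of $(\lambda+s)I-(\mathbf T-S')$ is positive semidefinite. This is the second claim. ∎

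### D.4 The Learner

**Dilation.** On $L^2(P_X)\oplus L^2(P_A)$, let $\mathbf T(f,h)=(Th,T^*f)$, and define $\mathbf A_i$ in the same way. The largest eigenvalue and the norm of $\mathbf T-\mathbf A_i$ both equal $\|T-A_i\|$. Put $\delta=\varepsilon/7$.

**Feature subspaces.** Given a list of $L$ models, let $F$ be the linear map whose $2dL$ columns are their encoder coordinates $(\phi,0)$ and $(0,\psi)$. Then $\|F\|\le\Gamma:=R\sqrt{2dL}$. Let $\mathcal U$ be spanned by the left singular vectors of $F$ with singular value at least $\gamma=\delta/(2\Gamma)$, and let $P$ be the orthogonal projection onto $\mathcal U$.

Each listed model has the form $\mathbf A_i=FE_iF^*$ with $\|E_i\|\le1$. Since $\|(I-P)F\|\le\gamma$,
$$\|\mathbf A_i-P\mathbf A_iP\|\le2\gamma\Gamma=\delta.\tag{7}$$

The space $\mathcal U$ has a known orthonormal basis $FU$ with $\|U\|\le1/\gamma$. The entries of $F^*\mathbf T^lF$ are zero or path statistics of length $l$. Thus Lemma 1 estimates the contractions $P\mathbf T^lP$, for $l\le k$, to any fixed accuracy.

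Expanding $Y^*Z^lY=P\mathbf T((I-P)\mathbf T)^{l+1}P$ shows that, for $l\le k-2$, it is a fixed polynomial in these contractions. We can therefore estimate $H_\rho$ to any fixed accuracy, simultaneously for all $\rho\ge\delta$.

**Selection.** For every pair $(i,j)$, including $i=j$, form the subspace of the list $(A_i,A_j)$ and let $H^{ij}_\rho=H_\rho(P\mathbf A_iP)$. Let $\rho$ range over the positive multiples of $\delta$ up to $1+dR^2+2\delta$. With $O(n^{1-1/k}\log J)$ pairs and probability at least $2/3$, we obtain symmetric estimates $\hat H^{ij}_\rho$ that all have error at most $\delta$.

Say that $i$ *passes* at level $\rho$ if $\hat H^{ij}_\rho\preceq\delta I$ for all $j$. Return an index whose largest failed level is smallest, counting this level as zero if there is no failure.

**Correctness.** Let $j^*$ be optimal, and let $\rho^*$ be the first level strictly above $\mathrm{OPT}+\delta$. This level exists because $\mathrm{OPT}\le1+dR^2$, and it satisfies $\rho^*\le\mathrm{OPT}+2\delta$.

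By (7) and the first claim of Lemma 4, $j^*$ passes at every level $\rho\ge\rho^*$. Hence so does the returned index $i$, and in particular $H^{ij^*}_{\rho^*}\preceq2\delta I$. Apply the second claim of Lemma 4 on the subspace of $(A_i,A_{j^*})$, with $S=P\mathbf A_{j^*}P$ and $S'=P\mathbf A_iP$. Together with (7), it gives
$$\|T-A_i\|\le\lambda\rho^*+3\delta\le C_k\,\mathrm{OPT}+\varepsilon.\qquad∎$$

## E Proofs for Unrestricted Outputs and Resampled Contexts

The operator $FF^*$ in Appendix D.4 is block diagonal. Hence $P=\Pi_X\oplus\Pi_A$, where $\Pi_X$ and $\Pi_A$ are projections on the two $L^2$ spaces.

### E.1 Proof of Theorem 3

**Upper bound.** Form $\mathcal U$ from all $J$ models. By (7), the hypothesis of Lemma 4 holds for some $S$ whenever $\rho>\mathrm{OPT}+\delta$. Rescale to $\rho=1$, so that (6) holds.

For $\mu=2/\sqrt3$, we have $\mu(\mu-t)-(1-t^2)=(t-1/\sqrt3)^2\ge0$. Therefore
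$$Y^*(\mu I-Z)^{-1}Y\preceq\mu\,Y^*(I-Z^2)^{-1}Y\preceq\mu I .$$
By the Schur complement criterion, $\mathbf T-P\mathbf TP\preceq\mu I$. Undoing the scaling gives $\|T-\Pi_XT\Pi_A\|\le\mu(\mathrm{OPT}+\delta)$. Lemma 1 with $k=1$ estimates this compression within $\delta$ from $O(1)$ pairs.

**The hard matrices.** Use the indices $0,\dots,\ell-1$, with $V=\{0\}$. Let $M_\sigma$ be the adjacency matrix of the path on these indices, with weight $\sqrt2$ on $\{0,1\}$ and last diagonal entry $\sigma$. A closed walk from $0$ that uses this entry has length at least $2\ell-1$, so $M_\pm$ are $(2\ell-2)$-matched. Put
$$\omega=\frac\pi{4\ell-2},\qquad S_\sigma=2\sigma\sin\omega\;e_0e_0^\top .$$

Using $(\ell-\frac12)\omega=\pi/4$, direct substitution verifies the following eigenpairs. In each vector, coordinate $i=0$ is to be divided by $\sqrt2$.

| Matrix | Coordinate $i$ of the eigenvector | Eigenvalue |
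|---|---|---|
| $M_+$ | $1$ | $2$ |
| $M_+-S_+$ | $\cos((\ell-\frac12-i)\omega)$ | $2\cos\omega$ |
| $M_--S_-$ | $\sin((\ell-\frac12-i)\omega)$ | $2\cos\omega$ |

The vectors are positive and the off-diagonal entries are nonnegative. By the Perron–Frobenius theorem, these are the largest eigenvalues. Conjugation by $\operatorname{diag}((-1)^i)$ sends $M_+$ to $-M_-$ and $S_+$ to $-S_-$. Hence $\|M_\sigma-S_\sigma\|=2\cos\omega$, and $M_-$ has eigenvalue $-2$. It follows that
$$\|\eta M_\sigma-s\,e_0e_0^\top\|\ge2\eta\quad\text{whenever }\sigma s\le0.\tag{8}$$

**Reduction to testing.** Let $c<1/\cos\omega$, and choose $\varepsilon$ with $2c\eta\cos\omega+2\varepsilon\le2\eta$. Suppose a learner succeeds with $m\le\frac14N^{1-1/(2\ell-1)}$ pairs. Success implies $\|T-\hat A\|\le2\eta-\varepsilon$, and hence $\|\hat A\|\le2$. We may therefore replace every output of larger norm by zero.

Define $\hat M_{ij}=\langle f_i,\hat Ah_j\rangle$. For hidden $i$, write
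$$\hat M_{ij}=\sum_u\xi_{ui}y_u,\qquad y_u=\langle\mathbf 1_uz_i,\hat Ah_j\rangle .$$
Bessel's inequality gives $\sum_uy_u^2\le4/N$.

Condition on the sample, the learner's randomness, $\zeta$, and the rows of $\xi$ visited by the sample. The $y_u$ are now fixed. The remaining signs $\xi_{ui}$ are still independent and uniform, because they do not enter the likelihood. Applying Cauchy–Schwarz to the at most $m$ visited rows gives $\mathbb E\hat M_{ij}^2\le4(m+1)/N=o(1)$. The same argument applies when $j$ is hidden.

Thus $\|\hat M-\hat M_{00}e_0e_0^\top\|<\varepsilon$ with probability $1-o(1)$. Compression gives $\|\eta M_\sigma-\hat M\|\le\|T-\hat A\|$. By (8), the sign of $\hat M_{00}$ therefore equals $\sigma$ with probability at least $2/3-o(1)$. The learner can compute $\hat M_{00}$, so this contradicts Lemma 2 for large $n$. ∎

### E.2 Proof of Theorem 4

**Lower bounds.** If $g(s,t,r)=g(\sqrt{s^2+t^2},r)$ for all scalars $s,t$ and sequences $r$, then induction gives $g=\ell_2$. So for $g\ne\ell_2$, choose $s,t,r$ for which the two values differ. Let $V=\{1,2\}$, and set
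$$M_+=t\,e_1e_3^\top+\operatorname{diag}(0,0,0,r),\qquad S_+=s\,e_2e_2^\top,$$
$$M_-=t\,e_2e_3^\top+\operatorname{diag}(0,0,0,r),\qquad S_-=s\,e_1e_1^\top .$$
Then $\|M_\sigma-S_\sigma\|_g=g(s,t,r)$ and $\|M_\sigma-S_{-\sigma}\|_g=g(\sqrt{s^2+t^2},r)$. For small $\varepsilon$, a learner whose factor is below the ratio of the larger value to the smaller must identify $\sigma$. For the operator norm, $s=t=1$ and $r=0$ give the ratio $\sqrt2$.

Fix the learner's randomness. A transcript of $m$ contexts $a_l=(v_l,w_l)$ determines the queries $x_l$, and has probability
$$|\mathcal A|^{-m}\,\mathbb E_{\xi,\zeta}\prod_{l=1}^mK(x_l,a_l).$$
All visible columns of $M_\pm$ vanish. If the $v_l$ are distinct, averaging over the independent rows of $\zeta$ makes the expectation equal to $1$, for either $\sigma$. These transcripts have total probability at least $1-m^2/(2N)$. For $m\le\sqrt N/2$, the two laws are therefore within $1/8$ in total variation. This proves both lower bounds.

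**Upper bound.** Let $\Pi_{ij}$ be the projection $\Pi_A$ for the list $(A_i,A_j)$. If $a$ and $a'$ are independent contexts of one uniform input, then
$$\mathbb E[\psi(a)\psi'(a')]=\langle T\psi,T\psi'\rangle .$$
The other terms of $\Pi_{ij}(T-A_i)^*(T-A_i)\Pi_{ij}$ involve only path statistics of length at most one. Hence, with probability at least $2/3$, $O(\log J)$ draws estimate all the numbers $\|(T-A_i)\Pi_{ij}\|$ within $\delta$. Return the index $i$ that minimizes the largest estimate over $j$.

Let $j^*$ be optimal, $\Pi=\Pi_{ij^*}$ and $E=T-A_i$. The selection rule gives $\|E\Pi\|\le\mathrm{OPT}+2\delta$. By (7), both $A_i(I-\Pi)$ and $A_{j^*}(I-\Pi)$ have norm at most $\delta$, so $\|E(I-\Pi)\|\le\mathrm{OPT}+2\delta$. Finally, $EE^*=E\Pi E^*+E(I-\Pi)E^*$ gives
$$\|E\|\le\sqrt2\,(\mathrm{OPT}+2\delta)\le\sqrt2\,\mathrm{OPT}+\varepsilon.\qquad∎$$
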